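# Branching in branch-and-price: a converse to the generic scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** Branch-and-price relies on an oracle for the pricing problem, and branching may make that oracle useless. Vanderbeck's generic scheme avoids this through a nested partition of the columns into classes defined by variable bounds. We prove a converse. Take a node with arbitrary linear branching constraints and no deleted columns. Suppose that it can be priced with $Q$ calls to the root oracle, for all column costs and for multipliers of either sign. Then the branching coefficients are affine on each of $Q^2$ classes that cover the columns. They are also affine on each class of a nested partition of size $\exp(O(\log^3(nQ)))$, where $n$ is the number of subproblem variables. The first bound is tight up to a constant, and the second cannot be made polynomial. For a single constraint that counts columns, a similar converse holds with binary variables and linear costs. For $K$ component bound inequalities on binary variables, we obtain a dichotomy that goes beyond black-box methods. For every $r$, either a fixed list of $n^{O(r\log^2K)}$ classes prices the node, or satisfiability of circuits with $r$ inputs has a randomized reduction to pricing the node, for a subproblem with a polynomial time oracle. Finally, we give set partitioning instances that Ryan–Foster branching solves with a linear size tree and linear time pricing, but on which every deterministic black-box algorithm makes $2^{n/2-1}$ oracle calls.

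**Keywords** Integer programming · Branch-and-price · Oracle complexity · Decision trees

**Mathematics Subject Classification** 90C10 · 68Q17

## 1 Introduction

A Dantzig–Wolfe reformulation is attractive when a good solver, the *oracle*, is available for the subproblem. Branching puts this advantage at risk. Each branching constraint adds a term to the reduced cost, and this term need not be linear in the subproblem variables. The difficulty is most acute with identical subsystems, where integrality of the aggregated original variables does not imply integrality of the master solution [1,18].

Existing schemes respond in different ways. Ryan and Foster [15] and Vanderbeck [17] accept a modified pricing problem. Villeneuve et al. [19] keep the oracle but distinguish the copies of the subsystem, which introduces symmetry. Arc flow branching [16] expands the variable space. The generic scheme of Vanderbeck [18] needs only an oracle that accepts bounds on the variables. It splits the columns recursively into classes, bounds the number of columns taken from these classes, and prices class by class. The same tension underlies the distinction between *robust* and *non-robust* constraints [9,14], and current generic solvers support both kinds [7].

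All these works give sufficient conditions for keeping the oracle. They leave open what is necessary. A pricing procedure could call the oracle adaptively, with artificial objectives chosen after seeing the dual solution, and do any amount of work between calls. One might hope that such a procedure would accommodate branching rules quite unlike that of [18]. To our knowledge, no characterization of these rules has been given.

We give one. Suppose that a node can be priced with few calls, for all column costs and for multipliers of either sign. We show that its constraints are linear in the number of columns taken from each class of a nested partition and in the aggregated variables of these classes. The size of the partition is quasi-polynomial in the number of calls, the dimension, and the description of any deleted columns. No assumption is made on the form of the constraints, and the subproblem variables may be general integers. We then test how far this conclusion depends on the model. For column counts on binary variables, it survives the restriction to linear costs. For component bound inequalities on binary variables, a version of it survives both the restriction to multipliers of the natural sign and access to the code of the oracle. Finally, we show that keeping the oracle can be exponentially more expensive than modifying it.

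Several tools come from other areas. Our oracle is essentially the demand oracle of auction theory [2]. Hiding one solution from an oracle is a classical argument, used for matroid parity [8,13] and for particular nonlinear objectives by Lee et al. [12]. Our midpoint arguments resemble the hiding sets of Kaibel and Weltge [11]. Ehrenfeucht and Haussler [5] showed that a Boolean function has a quasi-polynomial decision tree if both it and its negation have short disjunctive normal forms. Section 6 extends their theorem to piecewise affine functions of integer variables. Section 7 borrows the frequent-element recursion of Fredman and Khachiyan [6], and the idea of counting minimal sensitive sets from Chattopadhyay et al. [3].

The paper is organized as follows. Section 2 fixes the model, and Sect. 3 states the results. Section 4 determines the number of calls needed at a node. Sections 5 and 6 prove the main converse. Sections 7, 8 and 9 treat linear costs, component bound inequalities and set partitioning, respectively.

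## 2 The Dantzig–Wolfe approach and the pricing oracle

Let $\Omega=\{x\in\mathbb Z^n: l\le x\le u\}$, with $n\ge2$. A *box*, or *column class*, is a nonempty subset of $\Omega$ defined by bounds on the variables. It is a product of $n$ integer intervals, its *sides*. A *nested partition* is obtained from $\Omega$ by repeatedly splitting a box according to $x_i\le t$ or $x_i\ge t+1$. We write $\log$ for $\log_2$ and $\mathbf 1_S$ for the indicator of a set $S$.

A subproblem is a function $\gamma:\Omega\to\mathbb R\cup\{+\infty\}$, and $X=\{x:\gamma(x)<\infty\}$ is its set of columns. With $R$ identical subsystems, the master is

$$\min\Big\{\sum_{x\in X}\gamma(x)\nu_x:\ \sum_{x\in X}Ax\,\nu_x\ge a,\ \ \sum_{x\in X}\nu_x=R,\ \ \nu\in\mathbb N^X\Big\}.$$

The subproblem may have further variables that occur in neither the linking nor the branching constraints. Then $\gamma(x)$ is the cost of the best completion of $x$, so a generic method must allow for any $\gamma$. We speak of the *linear model* when $\gamma$ is restricted to be zero on $X$. A known linear cost can be absorbed in the vector $p$ below.

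**Definition 1** A *call* specifies a box $B$ and a vector $p\in\mathbb R^n$. The oracle returns a minimizer of $\gamma(x)+px$ over $X\cap B$ and its cost, or reports that $X\cap B=\emptyset$. Ties are broken arbitrarily.

A *node* is given by a nonempty set $D\subseteq\Omega$, outside which columns are deleted, and by $K$ branching constraints

$$\sum_x f_k(x)\nu_x\ge\beta_k\qquad\text{or}\qquad\sum_x f_k(x)\nu_x\le\beta_k. \tag{1}$$

The functions $f_k:D\to\mathbb R$ are arbitrary, so cuts on the master variables are included. The choice $f_k=\mathbf 1_S$ bounds the *value* $\nu(S)=\sum_{x\in S}\nu_x$ of a set $S$. The pricing problem of the node is

$$\min\{\gamma(x)+\varphi(x):x\in X\cap D\},\qquad \varphi(x)=px+\sum_k\sigma_kf_k(x). \tag{2}$$

The multipliers $\sigma$ are *admissible* if $\sigma_k\le0$ for every "$\ge$" constraint and $\sigma_k\ge0$ for every "$\le$" constraint.

**Definition 2** A *pricing procedure* knows $D$ and $\varphi$, and learns about $\gamma$ only through calls. It must return the optimal value of (2) and a minimizer, if one exists, for every $\gamma$. It is deterministic and may be adaptive. Its computing time is not limited.

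A node is *$Q$-compatible* if, for every $p$ and every admissible $\sigma$, some pricing procedure makes at most $Q$ calls. It is *strongly $Q$-compatible* if this holds for every $\sigma\in\mathbb R^K$.

Strong compatibility is the relevant notion for a binary scheme that may branch twice on the same sum. After imposing $\nu(S)\ge3$, such a scheme may impose $\nu(S)\le5$, and the combined multiplier of $\mathbf 1_S$ can then have either sign.

## 3 Overview of the results

Suppose that $D$ is a union of $N$ boxes and that every $f_k$ is affine on each of them. Then one call per box solves (2). Our main result is the converse.

**Theorem 1** *Consider a strongly $Q$-compatible node, with $Q\ge2$.*

*(i) The set $D$ is a union of at most $Q^2$ boxes, on each of which all the $f_k$ are affine.*

*(ii) Suppose that $\Omega\setminus D$ is a union of $E\ge0$ boxes, and let $M=Q^2+E$. Then $\Omega$ has a nested partition into $\exp(O(\log^2M\,\log(nM)))$ classes, each of which is either disjoint from $D$, or contained in $D$ with all the $f_k$ affine on it.*

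The bounds depend neither on $K$ nor on the ranges of the variables. By (ii), the left-hand side of each constraint (1) can be written as

$$\sum_{C}\Big(\alpha_{kC}\,\nu(C)+a_{kC}\sum_{x\in C}x\,\nu_x\Big), \tag{3}$$

where $C$ runs over the classes contained in $D$. The scheme of [18] branches on class values and on aggregated variables. Thus, up to the stated increase in the number of classes, strong compatibility allows only two further freedoms: aggregating the variables class by class, and taking linear combinations.

For a single disjunction, strong compatibility comes for free.

**Corollary 1** *Suppose that a node is split by the disjunction $\sum_xf(x)\nu_x\le\beta$ or $\sum_xf(x)\nu_x\ge\beta+1$, with $D$ unchanged. If both children are $Q$-compatible, $Q\ge2$, then conclusions (i) and (ii) hold for $f$.*

*Proof* Set the multipliers of all earlier constraints to zero. The two children cover both signs of the multiplier of $f$. □

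The proof of Theorem 1 uses nonlinear column costs. They are not needed for a constraint that counts binary columns.

**Theorem 2** *Let $\Omega=D=\{0,1\}^n$ and $S\subseteq\Omega$. Suppose that, in the linear model, $Q\ge2$ calls suffice for every objective $px+\sigma\mathbf 1_S(x)$ with $\sigma\in\mathbb R$. Then $\Omega$ has a nested partition into $\exp(O(\log^6(nQ)))$ classes, each contained in $S$ or disjoint from $S$.*

A *component bound inequality* is a lower or an upper bound on $\nu(B)$ for a box $B$. These include the constraints of [17,18], and those of [15] when they are kept in the master. For them we can work with admissible multipliers only, and drop the black-box assumption.

**Theorem 3** *Let $\Omega=D=\{0,1\}^n$, consider a node with $K\ge2$ component bound inequalities, and let $r\ge1$ be an integer. In time $n^{O(r\log^2K)}$ one can find one of the following.*

*(a) A list of $n^{O(r\log^2K)}$ boxes such that, for every $p$ and every admissible $\sigma$, one call per box solves (2).*

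*(b) An obstruction of polynomial size, which has two consequences. First, the node is not $(2^r-1)$-compatible. Second, given the obstruction and a Boolean circuit with $r$ inputs, a randomized polynomial time algorithm produces $p$, admissible $\sigma$, and a program for the oracle of a subproblem. With probability at least $3/4$, this program runs in polynomial time and the optimal value of (2) decides whether the circuit is satisfiable.*

In particular, taking $r=\lfloor\log Q\rfloor+1$ shows that every $Q$-compatible node of this kind is priced by a fixed, computable list of $n^{O(\log(2Q)\log^2K)}$ classes. In case (b), a generic method that reads the code of the oracle, or reformulates the subproblem, still has to solve circuit satisfiability.

The last result compares total effort, whatever the branching rule.

**Theorem 4** *For every $m\ge1$ there is an infeasible set partitioning instance with $R=2$ and $n=2m+2$ such that:*

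*(i) Ryan–Foster branching, with a simple choice of fractional pairs, proves infeasibility with at most $2m+1$ nodes, and every pricing problem is solvable with $O(m)$ arithmetic operations;*

*(ii) every deterministic algorithm that decides set partitioning instances, and sees the subproblem only through calls, makes at least $2^m$ calls on this instance.*

## 4 The number of oracle calls at a node

**Definition 3** A *piece* of $\varphi:D\to\mathbb R$ is a pair $(B,\ell)$, where $B\subseteq D$ is a box and $\ell$ is an affine function with $\ell\ge\varphi$ on $B$. Its *contact set* is $\{x\in B:\ell(x)=\varphi(x)\}$. Let $\kappa(\varphi)$ be the least number of pieces whose contact sets cover $D$.

**Proposition 1** *The least worst-case number of calls of a pricing procedure for $\varphi$ is $\kappa(\varphi)$.*

*Proof* For the upper bound, minimize $\gamma+\ell$ over $B$ for each piece of a cover, and keep the best returned point. Let $x^*$ be optimal for (2), and take a piece whose contact set contains $x^*$. The point $x$ returned for this piece satisfies

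$$\gamma(x)+\varphi(x)\le\gamma(x)+\ell(x)\le\gamma(x^*)+\ell(x^*)=\gamma(x^*)+\varphi(x^*).$$

For the lower bound, extend $\varphi$ to a function $\bar\varphi$ on $\Omega$ that takes a large constant value $N$ outside $D$. Run the procedure on $\gamma_0=-\bar\varphi$. The optimal value of (2) is $0$. A call $(B,p)$ with optimal value $v$ defines the affine function $\ell(x)=px-v$, and $\ell\ge\bar\varphi$ on $B$. Let $P$ be the set of points of $B\cap D$ at which equality holds.

The sets $P$ of the calls made must cover $D$. Otherwise, lower the cost of an uncovered point $z\in D$ by a small $\varepsilon>0$. Since $z$ was not optimal in any call, all answers remain valid. But the optimal value of (2) is now $-\varepsilon$.

It remains to see that each nonempty $P$ lies in the contact set of a piece. This is immediate if $D=\Omega$. In general, let $B'$ be the smallest face of $B$ containing $P$. The barycenter of $P$ is in the relative interior of $\operatorname{conv}B'$. It is therefore a convex combination of all points of $B'$ with coefficients at least some $\eta>0$. As there are finitely many pairs $(B,P)$, we can fix $\eta$ in advance.

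Let $\mu=\max_D|\varphi|$ and take $N>2\mu/\eta$. Then $\ell\ge-\mu$ on $B$, and $\ell\le\mu$ at the barycenter. Hence $\ell\le2\mu/\eta<N$ on $B'$, which forces $B'\subseteq D$. So $(B',\ell)$ is the required piece. □

Thus adaptivity does not help. Randomization helps little.

**Observation 1** *If a randomized procedure makes at most $Q$ calls and errs with probability at most $1/3$, then $\kappa(\varphi)\le Q(1+3\ln|\Omega|)$.*

Indeed, fix lexicographic tie-breaking and run the procedure on $\gamma_0$. Each $z\in D$ lies in some set $P$ with probability at least $1/3$. Otherwise, for small $\varepsilon$, the runs on $\gamma_0$ and on its perturbation at $z$ would coincide with probability above $2/3$, and whenever they coincide one of them errs. Hence $\lfloor3\ln|\Omega|\rfloor+1$ independent runs cover $D$ with positive probability.

## 5 From oracle calls to column classes

A contact set can be complicated. The point of this section is that the intersection of two contact sets, one for each sign, is a box.

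**Lemma 1** *Given functions $f_1,\dots,f_K$ on $D$, there is a combination $g=\sum_k\sigma_kf_k$ such that, on every box $B\subseteq D$, $g$ is affine if and only if all the $f_k$ are.*

*Proof* If some $f_k$ is not affine on $B$, the vectors $\sigma$ that make $g$ affine on $B$ form a proper subspace. Choose $\sigma$ outside these finitely many subspaces. □

*Proof of Theorem 1(i)* Take $g$ from Lemma 1. By Proposition 1, $\kappa(g)\le Q$ and $\kappa(-g)\le Q$. Fix a cover for each. For a piece $(B,\ell)$ of $g$ and a piece $(B',\ell')$ of $-g$,

$$\ell+\ell'=(\ell-g)+(\ell'+g)\ge0\qquad\text{on }B\cap B'.$$

The intersection of the two contact sets is exactly the zero set of $\ell+\ell'$ in $B\cap B'$. The zero set of a nonnegative affine function on a box is empty or a face, and a face is a box. On this box $g=\ell$, so all the $f_k$ are affine there. The at most $Q^2$ boxes obtained in this way cover $D$. □

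*Example 1* The square is necessary. For $x,y\in\{0,1\}^m$, $m\ge2$, let $f(x,y)=\prod_ix_i-\prod_iy_i$. The identities

$$\prod_ix_i=\min_ix_i,\qquad-\prod_iy_i=\min\Big\{0,\ m-1-\sum_iy_i\Big\}$$

and symmetry show that $Q=2m$ calls suffice for either sign. Consider the $m^2$ points with exactly one zero in $x$ and one in $y$. A box containing two of them contains a square on which $f$ is a product of two variables, up to sign. Hence $Q^2/4$ boxes are needed. □

*Example 2* For more than one constraint, both signs are necessary. We use the sink function of [4]. Let $x$ encode an orientation of the complete graph on $k\ge4$ vertices, and let $B_v$ be the box of orientations in which $v$ is a sink. These boxes are disjoint. A node with a lower bound on every $\nu(B_v)$ is therefore $(k+1)$-compatible: make one call on each $B_v$ and one on $\Omega$.

With upper bounds instead, consider $\varphi=\sum_v\mathbf 1_{B_v}$. For any piece, the zeros of $\ell$ form a box that avoids every $B_v$, if they exist. Such a box fixes an outgoing edge at each vertex, so it contains at most a fraction $2^{-k}$ of $\Omega$. At least half of all orientations have no sink. Hence $\kappa(\varphi)\ge2^{k-1}$, and any cover by boxes on which all the $\mathbf 1_{B_v}$ are affine is at least as large. Using lower bounds only, as [18] does, can thus save exponentially many calls. □

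## 6 Building a nested partition

We now turn overlapping classes into nested ones. For a Boolean function, the argument of [5] uses the fact that classes with different values are disjoint. Classes with different affine functions may overlap, so we track second differences instead.

**Proposition 2** *Suppose that $\Omega$ is covered by $M\ge2$ boxes, on each of which $g:\Omega\to\mathbb R$ is affine. Then $g$ is affine on each class of a nested partition with at most $(M+1)^h$ classes, where*

$$h=\big\lfloor2\log M\cdot\ln(2n^3M^4)\big\rfloor+1.$$

*Proof* For $i\le j$ and a box $C$, let $C^{ij}=C\cap(C-e_i-e_j)$ and

$$\Delta_{ij}g(x)=g(x+e_i+e_j)-g(x+e_i)-g(x+e_j)+g(x).$$

The function $g$ is affine on $C$ if and only if every $\Delta_{ij}g$ vanishes on $C^{ij}$, since this says that each first difference of $g$ is constant on $C$.

*The potential.* A *test* $\tau$ consists of a pair $i\le j$ and four boxes $B_1,\dots,B_4$ of the cover. Put

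$$E_\tau(C)=C^{ij}\cap B_1\cap(B_2-e_i)\cap(B_3-e_j)\cap(B_4-e_i-e_j).$$

This set is a product of possibly empty intervals, and its $s$-th side depends only on the $s$-th side of $C$. On it, $\Delta_{ij}g$ agrees with an affine function $h_\tau$ that does not depend on $C$. For fixed $i,j$, these sets cover $C^{ij}$.

Call $\tau$ *alive* in $C$ if $h_\tau$ is nonzero somewhere on $E_\tau(C)$. Call a coordinate *active* if it has a nonzero coefficient in $h_\tau$ and takes at least two values on $E_\tau(C)$. The *weight* of an alive test is one plus its number of active coordinates. Other tests have weight zero. Let $\Phi(C)$ be the total weight. Weights do not increase when $C$ shrinks, and $\Phi(\Omega)\le2n^3M^4$. Moreover, $\Phi(C)=0$ if and only if $g$ is affine on $C$.

*Choosing a split.* Suppose that $\Phi(C)>0$. Some box $B$ of the cover contains at least a fraction $1/M$ of the corners of $C$. Let $J$ be the set of coordinates in which the side of $B$ does not contain the side of $C$. In each of them, the side of $B$ contains exactly one of the two ends of the side of $C$. Hence $|J|\le\log M$. Also $J\ne\emptyset$, since $g$ is not affine on $C$.

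For $s\in J$, let $C_s$ be obtained from $C$ by intersecting its $s$-th side with that of $B$. Then $C_s$ and $C\setminus C_s$ form a split of $C$, and $C\setminus C_s$ is disjoint from $B$. We claim that

$$\sum_{s\in J}\big(\Phi(C)-\Phi(C_s)\big)\ge\Phi(C)/2. \tag{4}$$

Take a test $\tau$ alive in $C$, with $b$ active coordinates. It is not alive in $C\cap B$. There are two cases.

- If $E_\tau(C\cap B)$ is empty, its side is empty in some coordinate $s\in J$. Then $\tau$ loses all its weight in $C_s$.
- Otherwise, $h_\tau$ vanishes on the nonempty set $E_\tau(C\cap B)$, but not on all of $E_\tau(C)$. Hence $b\ge1$. Each active coordinate $s$ must take a single value on $E_\tau(C\cap B)$. So $s\in J$, and $s$ is not active in $C_s$. The total loss is at least $b\ge(1+b)/2$.

This proves (4). We split $C$ at a coordinate $s$ with $\Phi(C_s)\le(1-1/(2\log M))\Phi(C)$, and recurse on both parts.

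*Counting.* A path of the resulting tree has at most $h$ steps into a part $C_s$, because after $h$ such steps $\Phi<1$. It has at most $M$ steps into a part $C\setminus C_s$, because each makes one more box of the cover disjoint from the current box. The tree therefore has at most $\binom{M+h}{h}\le(M+1)^h$ leaves. □

*Proof of Theorem 1(ii)* Extend each $f_k$ by zero outside $D$. By part (i), the functions $\mathbf 1_D,f_1,\dots,f_K$ are all affine on each of at most $M$ boxes covering $\Omega$. Apply Lemma 1 on $\Omega$, and then Proposition 2.

An affine function with values in $\{0,1\}$ on a box is either constant or determined by one two-valued coordinate. So one further split of each class makes $\mathbf 1_D$ constant on it. □

*Example 3* The bound in Theorem 1(ii) cannot be made polynomial. Jukna et al. [10] give sets $S\subseteq\{0,1\}^n$ such that $S$ and its complement are unions of $Q$ boxes in total, with $n$ polynomially bounded in $Q$, while every decision tree for $\mathbf 1_S$ has size $\exp(\Omega(\log^2Q))$. A constraint on $\nu(S)$ is then strongly $Q$-compatible. By the last step of the preceding proof, a nested partition on whose classes $\mathbf 1_S$ is affine yields a decision tree at most twice as large. □

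## 7 Binary subproblems with linear costs

In the linear model, the calls cover $S$ by threshold sets rather than by boxes. The next lemma bridges the gap. For a weight vector $w$ and a set $A$, write $w(A)=\sum_{i\in A}w_i$.

**Lemma 2** *Let a ground set of at most $n$ elements carry nonnegative weights, and let $\mathcal E$ be a list of at most $m$ subsets, each of weight at least $\theta$. There is a family of $\exp(O(\log^2(n(m+1))))$ sets such that none of them contains a member of $\mathcal E$, and every set of weight less than $\theta$ lies in one of them.*

*Proof* Call a set *light* if its weight is less than $\theta$. Let $t(m)$ be the worst-case size of a smallest such family, so that $t(0)=1$. Let $|\mathcal E|=m\ge1$.

Suppose that some element $e$ belongs to at least $m/4$ members. The light sets avoiding $e$ are covered with $t(\lfloor3m/4\rfloor)$ sets, by deleting $e$ and the members that contain it. For the light sets containing $e$, remove $e$ from the ground set and from all members, lower $\theta$ by $w_e$, and add $e$ back to the covering sets at the end. After at most $n$ such steps, either no light set remains, or every element lies in fewer than $m/4$ members.

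In the latter case, scale so that $\theta=1$, and fix a light set $A$. Since $\sum_{E\in\mathcal E}w(E\cap A)<m/4$, fewer than $m/2$ members have $w(E\cap A)\ge1/2$. All other members have $w(E\setminus A)>1/2$.

Form a random set $V$ by including each element $i$ independently with probability $(4m^2)^{-w_i}$. Then $A\subseteq V$ with probability at least $1/(4m^2)$. Conditional on this event, $V$ contains a given member of the second kind with probability at most $1/(2m)$. So, with probability at least $1/(8m^2)$, the set $V$ contains $A$ and contains fewer than $m/2$ members.

By a union bound over the at most $2^n$ light sets, some choice of $8m^2n$ samples serves them all. Recurse inside each sample that contains fewer than $m/2$ members. Altogether $t(m)\le9nm^2\,t(\lfloor3m/4\rfloor)$, which gives the bound. □

*Proof of Theorem 2* Write $d$ for Hamming distance, and $z\oplus A$ for the point obtained from $z$ by flipping the coordinates in $A$. A *ball* is a set $\{z\oplus A:w(A)<\theta\}$ with $w\ge0$ and $\theta>0$. A ball is connected in the graph of the cube.

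Let $T$ be $S$ or its complement. We claim that, for every $z$ and $0\le s\le n$, the set

$$Y=\{x\in T:d(x,z)\le s\}$$

is a union of at most $Q$ balls. The objective $\varphi(x)=d(x,z)+(n+1)(1-\mathbf 1_T(x))$ has the permitted form up to a constant, and $Y=\{x:\varphi(x)\le s\}$. Run the pricing procedure on $X=\Omega\setminus Y$.

For each call $(B,p)$, let $H$ be the set of points of $B$ that are strictly better for $p$ than the returned point. If no point is returned, let $H=B$. Then $H\subseteq Y$. If $H$ is nonempty, it is a ball centered at a minimizer of $p$ on $B$. Indeed, give weight $\theta$ to the coordinates fixed by $B$, and weight $|p_i|$ to the free ones (weight zero if no point is returned).

A point of $Y$ that lies in no set $H$ could be added to $X$ without invalidating any answer. This would change the optimal value, so the claim follows.

With $s=n$, we see that $T$ is a union of at most $Q$ balls. Fix one, with center $z$, weights $w$ and threshold $\theta$. Let $\mathcal E$ be the family of inclusion-minimal sets $E$ with $z\oplus E\notin T$. All of them have weight at least $\theta$. A member of size $s$ gives an isolated point of $\{x\notin T:d(x,z)\le s\}$, and an isolated point needs a ball of its own. The claim, applied to the complement of $T$, thus gives $|\mathcal E|\le nQ$.

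Apply Lemma 2. For each resulting set $V$, the box $\{z\oplus A:A\subseteq V\}$ lies in $T$, and these boxes cover the ball. Hence $\Omega$ is covered by $M=\exp(O(\log^2(nQ)))$ boxes on which $\mathbf 1_S$ is constant. Proposition 2 and one further split of each class complete the proof. □

## 8 Component bound inequalities

This section proves Theorem 3. Call a class *lower* or *upper* according to the bound on its value. A *literal* is a variable or its complement, and a binary box is given by the literals that it sets to one.

Within a box $C$, the *width* of a class that meets $C$ is the number of free coordinates of $C$ that it fixes. The class is *live* in $C$ if it meets $C$ and has width at least two. The indicator of a class that is not live is affine on $C$, and on every sub-box of $C$.

**Definition 4** A *product obstruction* is a box $C$ with $2r$ free coordinates, together with $r$ classes that are all lower or all upper. On $C$, their indicators are $a_1b_1,\dots,a_rb_r$, where the $a_j,b_j$ are literals on distinct coordinates.

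An *avoidance obstruction* is a box $C$ with a family of upper classes. Their union $W$ covers at most $1/8$ of $C$, and every sub-box of $C$ disjoint from $W$ fixes at least $2r$ free coordinates of $C$.

**Proposition 3** *In time $n^{O(r\log^2K)}$ one can find an obstruction or a list as in Theorem 3(a).*

*Proof* *Upper classes.* Let $w=\lceil\log K\rceil+2$ and $\delta=1/(4rw)$. Say that a literal *kills* a class if it contradicts it. Start from $\Omega$. In the current box, stop if no upper class is live. Otherwise, if some literal kills at least a fraction $\delta$ of the live upper classes, split on its coordinate and recurse.

A path has length at most $n$, and it follows the killing literal at most $\lfloor4rw\ln K\rfloor+1$ times. So the tree has $n^{O(r\log^2K)}$ nodes.

Suppose that the process is stuck at a box $C$ with $u\ge1$ live upper classes. Every literal then kills fewer than $\delta u$ of them.

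- If at least $u/2$ of them have width at most $w$, choose among these a maximal family with pairwise disjoint sets of coordinates. If it had fewer than $r$ members, then fewer than $2rw$ literals would kill all live upper classes of width at most $w$. This is impossible, since $2rw\,\delta u=u/2$. So we can take $r$ members. Fix all but two literals of each to one, and fix the remaining coordinates arbitrarily. This gives a product obstruction.
- Otherwise, more than $u/2$ of them have width greater than $w$. These cover at most a fraction $K2^{-w-1}\le1/8$ of $C$. Killing them all takes more than $1/(2\delta)\ge2r$ literals. This is an avoidance obstruction.

We may therefore assume that no upper class is live in any leaf.

*Lower classes.* Search for $r$ lower classes with a common point, each having two literals that belong to none of the other $r-1$. If they exist, fixing their other literals to one, and the remaining coordinates arbitrarily, gives a product obstruction. Suppose that they do not.

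For $x\in\Omega$, consider the families $J$ of lower classes that contain $x$. Choose one that maximizes

$$(\text{number of distinct literals in }J)-\tfrac32|J|.$$

Each member of $J$ has two literals of its own, for otherwise removing it would increase this quantity. Hence $|J|<r$. Every other lower class containing $x$ has at most one literal outside those of $J$, for otherwise adding it would increase the quantity. So no lower class containing $x$ is live in $B_J=\bigcap_{B\in J}B$, where $B_\emptyset=\Omega$.

*The list.* List all nonempty boxes $C\cap B_J$, where $C$ is a leaf and $J$ is a family of fewer than $r$ lower classes. There are at most $K^r$ choices of $J$. On a listed box, drop from $\varphi$ the terms of the live lower classes. These terms are nonpositive, and all remaining terms are affine, so we obtain a piece of $\varphi$. Every $x$ lies in the contact set of the piece given by its leaf and its family $J$. The upper bound of Proposition 1 now applies. □

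**Proposition 4** *Each obstruction has the two consequences stated in Theorem 3(b).*

*Proof* Set the multipliers of all constraints outside the obstruction to zero.

*Product obstruction.* Use the identities

$$2ab-a-b+1=\mathbf 1[a=b],\qquad a+b-2ab=\mathbf 1[a\ne b],$$

the first for upper classes and the second for lower classes. They give $p$ and admissible $\sigma$ for which, up to a constant that we ignore, $\varphi$ is a sum of $r$ such indicators on $C$. Its zeros in $C$ are $2^r$ points $z(u)$, $u\in\{0,1\}^r$, and no two of them are adjacent.

Two distinct zeros $z,z'$ differ in both coordinates of some pair. Exchanging one of these coordinates gives points $y,y'$ with $y+y'=z+z'$ and $\varphi(y)+\varphi(y')>0$. Both lie in every box containing $z$ and $z'$. So no contact set contains two of these zeros, and $\kappa(\varphi)\ge2^r$.

Given a circuit, let $X$ be $C$ without the points $z(u)$ for which the circuit rejects $u$, and let $\gamma=0$ on $X$. The optimal value of (2) is zero if and only if the circuit is satisfiable. To answer a call $(B,p)$, compute a best point of $B\cap C$. If that point has been removed, return its best neighbor in $B\cap C$, or report emptiness if it has none. This is correct because the neighbors belong to $X$, and one of them is a second best point of the box.

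*Avoidance obstruction.* Take $p=0$ and unit multipliers, so that $\varphi$ counts the classes of the obstruction that contain $x$. For any piece $(B,\ell)$, the zeros of $\ell$ in $B\cap C$, if any, form a box disjoint from $W$. This box has at most $2^{-2r}|C|$ points. Such boxes must cover $C\setminus W$, so $\kappa(\varphi)\ge\frac78\,2^{2r}\ge2^r$.

For the reduction, identify $C$ with $\mathbb F_2^{n'}$. Choose a uniformly random $n'\times r$ matrix $G$ and a uniformly random vector $b$, and put $z(u)=Gu+b$. Let $j=\lceil2\log n\rceil+3$. The probability that some $2r$ rows of $G$ annihilate some $j$ independent vectors is at most

$$n^{2r}\,2^{rj}\,2^{-2rj}\le1/8.$$

Outside this event, a sub-box of $C$ that fixes at least $2r$ coordinates contains $z(u)$ for at most $2^j=O(n^2)$ vectors $u$. Gaussian elimination lists them.

Let $\varepsilon=1/(n+2)$ and $X=C$. Call a point *marked* if it lies outside $W$ and equals $z(u)$ for some $u$ accepted by the circuit. Define

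$$\gamma(x)=\begin{cases}-1&\text{if }x\in W,\\-\varepsilon&\text{if }x\text{ is marked},\\0&\text{otherwise.}\end{cases}$$

The optimal value of (2) is negative if and only if there is a marked point. There is none if the circuit is unsatisfiable. If the circuit accepts $u$, then $z(u)$ is uniform on $C$, and it is marked with probability at least $7/8$.

It remains to implement the oracle. Consider a call $(B,p)$, where we may assume $B\subseteq C$. Let $x^0$ minimize $px$ on $B$, with value $v$. Let $B^0$ be the box of points of $B$ that agree with $x^0$ wherever $|p_i|>\varepsilon$. Form the following candidates:

- the point $x^0$, with nominal cost $0$;
- a minimizer of $px$ on the intersection of $B$ with each class of the obstruction that meets $B$, with nominal cost $-1$;
- if $B^0\cap W=\emptyset$, all marked points of $B^0$, with nominal cost $-\varepsilon$.

In the last case $B^0$ fixes at least $2r$ coordinates of $C$, so its marked points can be listed in polynomial time.

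No omitted marked point is optimal. One outside $B^0$ has value greater than $v$. If $B^0$ meets $W$, some point has value at most $v+n\varepsilon-1<v-\varepsilon$, which beats every marked point. Since nominal costs are never below true costs, the nominally best candidate is optimal and its nominal cost is exact. The two failure events together have probability at most $1/4$. □

Propositions 3 and 4 prove Theorem 3.

## 9 The set partitioning special case

For set partitioning, Vanderbeck [18, Sect. 10] compares the generic scheme with that of Ryan and Foster under corresponding branching constraints. Theorem 4 shows that, in terms of total effort, no black-box algorithm can always match Ryan–Foster branching. The construction follows the oracle lower bounds for matroid parity [8,13].

*Proof of Theorem 4* The items are $\alpha$, $\beta$ and $m$ *twin pairs* $\{a_i,b_i\}$. Call a set of items *pure* if it splits no twin pair. The set $X$ has two types of columns, all of cost zero:

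- the sets that contain $\alpha$ but not $\beta$, and are not pure;
- the sets that contain $\beta$ but not $\alpha$, and are pure.

The complement of a pure set is pure, so no two columns partition the items.

(i) In any LP solution, each type has total weight one. Let $y_i$ be the weight of the columns containing both $a_i$ and $b_i$. If $y_i=0$, the columns of the second type contain neither item, and those of the first type contain at most one. The two items cannot then both be covered. Hence $y_i>0$ in every LP solution, and the branch that separates a twin pair is LP infeasible.

At a node with a feasible LP, some column of the first type has positive weight and splits a pair $i$. Then $0<y_i<1$, and we branch on this pair. Only the child that keeps the pair together can be feasible. So there are at most $m$ branchings.

At every node, each pair has a set of allowed states among its four. For the second type, pricing picks the best allowed unsplit state of each pair. For the first type, it picks the best allowed state of each pair and, if the result is pure, makes the cheapest allowed change to a split state. This takes $O(m)$ operations.

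(ii) There are $2^m$ pure sets $z$ that contain $\alpha$ but not $\beta$. Adding any one of them to $X$ makes the instance feasible. So, for each $z$, the algorithm must receive an answer that is invalid for $X\cup\{z\}$.

Two distinct sets $z,z'$ differ on some pair $i$. Exchanging their $a_i$ coordinates gives $y,y'\in X$ with $y+y'=z+z'$. Every box containing $z$ and $z'$ also contains $y$ and $y'$. Such a box is not reported empty, and $z,z'$ cannot both be strictly better than the point returned for it. Each call therefore excludes at most one $z$. □

## Conclusion

The nested partition of [18] was introduced as one way to keep the pricing oracle. For strongly compatible nodes, and up to a quasi-polynomial increase in the number of classes, we have shown that it is the only way: all branching constraints can be written in the form (3). For component bound inequalities on binary variables, either a fixed list of classes prices the node, or generic pricing is at least as hard as circuit satisfiability on a corresponding number of inputs. The restriction has a cost, since modifying the pricing problem can save exponentially many calls.

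These results have limits. Theorem 1 is an existence statement about one node. It does not assert that the partition of a child refines that of its parent, and Example 2 shows that it fails for several constraints with one-sided multipliers. Theorem 2 concerns a single constraint. All the lower bounds address generic methods, so a particular subproblem may tolerate more. Finally, when no columns are deleted, the worst-case size of the nested partition lies between $\exp(\Omega(\log^2(nQ)))$ and $\exp(O(\log^3(nQ)))$, and we leave its exact order open.

## References

1. Barnhart, C., Johnson, E.L., Nemhauser, G.L., Savelsbergh, M.W.P., Vance, P.H.: Branch-and-price: column generation for solving huge integer programs. Oper. Res. **46**, 316–329 (1998)
2. Blumrosen, L., Nisan, N.: On the computational power of demand queries. SIAM J. Comput. **39**, 1372–1391 (2009)
3. Chattopadhyay, A., Dahiya, Y., Mande, N.S., Radhakrishnan, J., Sanyal, S.: Randomized versus deterministic decision tree size. In: Proceedings of STOC (2023)
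4. Chattopadhyay, A., Mande, N.S., Sherif, S.: The log-approximate-rank conjecture is false. J. ACM **67**(4) (2020)
5. Ehrenfeucht, A., Haussler, D.: Learning decision trees from random examples. Inf. Comput. **82**, 231–246 (1989)
6. Fredman, M.L., Khachiyan, L.: On the complexity of dualization of monotone disjunctive normal forms. J. Algorithms **21**, 618–628 (1996)
7. Hojny, C., Besançon, M., Bestuzheva, K., et al.: The SCIP Optimization Suite 10.0. arXiv:2511.18580 (2025)
8. Jensen, P.M., Korte, B.: Complexity of matroid property algorithms. SIAM J. Comput. **11**, 184–190 (1982)
9. Jepsen, M., Petersen, B., Spoorendonk, S., Pisinger, D.: Subset-row inequalities applied to the vehicle-routing problem with time windows. Oper. Res. **56**, 497–511 (2008)
10. Jukna, S., Razborov, A., Savický, P., Wegener, I.: On P versus NP ∩ co-NP for decision trees and read-once branching programs. Comput. Complex. **8**, 357–370 (1999)
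11. Kaibel, V., Weltge, S.: Lower bounds on the sizes of integer programs without additional variables. Math. Program. **154**, 407–425 (2015)
12. Lee, J., Onn, S., Weismantel, R.: Nonlinear optimization over a weighted independence system. arXiv:0805.0954 (2008)
13. Lovász, L.: The matroid matching problem. In: Algebraic Methods in Graph Theory, pp. 495–517. North-Holland (1981)
14. Poggi de Aragão, M., Uchoa, E.: Integer program reformulation for robust branch-and-cut-and-price algorithms. In: Mathematical Programming in Rio, pp. 56–61 (2003)
15. Ryan, D.M., Foster, B.A.: An integer programming approach to scheduling. In: Wren, A. (ed.) Computer Scheduling of Public Transport, pp. 269–280. North-Holland (1981)
16. Valério de Carvalho, J.: Exact solution of bin-packing problems using column generation and branch-and-bound. Ann. Oper. Res. **86**, 629–659 (1999)
17. Vanderbeck, F.: On Dantzig–Wolfe decomposition in integer programming and ways to perform branching in a branch-and-price algorithm. Oper. Res. **48**, 111–128 (2000)
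18. Vanderbeck, F.: Branching in branch-and-price: a generic scheme. Math. Program. **130**, 249–294 (2011)
19. Villeneuve, D., Desrosiers, J., Lübbecke, M.E., Soumis, F.: On compact formulations for integer programs solved by column generation. Ann. Oper. Res. **139**, 375–388 (2005)
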